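\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\title{Mutual information between spectra of overlapping stochastic Wishart matrices with Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
In \cite{DP18,KZ23}, traces of powers of overlapping Wishart matrices are shown to converge to a Gaussian field. We ask whether this field accounts for all of the dependence between the spectra. When the entries are real, complex or quaternionic Gaussian processes, it does: the mutual information between two entire spectra converges to $-\frac12\sum_{r\ge1}\log(1-\rho^{2r})$, where $\rho<1$ is the limiting correlation of the two traces. A determinantal version holds for any number of matrices with nonsingular time covariance. For one real or complex matrix observed at two nearby times, with aspect ratio away from one, the formula remains correct to leading order on all mesoscopic scales, where it gives $\pi^2/(12(1-\rho^2))$. For two different such matrices with almost complete overlap, we prove this up to a factor of two.
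\end{abstract}

\section{Introduction and Main Result}
\subsection{Motivation}
Random matrices that share entries have dependent spectra. The usual description of this dependence is a central limit theorem. In \cite{Bor14}, submatrices of a Wigner matrix with evolving entries are shown to produce a three--dimensional Gaussian field. In \cite{DP18}, overlapping Wishart matrices produce correlated Gaussian free fields, and \cite{KZ23} adds time to that model. These theorems concern finitely many smooth linear statistics, whereas a matrix of size $L$ has of order $L$ eigenvalues. This leads to the question studied here: \emph{if one spectrum is known exactly, how much is known about another, and is it more than the Gaussian field predicts?} We measure this by mutual information. A central limit theorem gives only a lower bound for it, and Section 3 has an example where the field predicts zero while the true value diverges.

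Earlier results on finer scales concern particular statistics. In \cite{DJ18}, mesoscopic linear statistics of Dyson's Brownian motion are studied. In \cite{Kol25}, local bulk statistics of two almost fully correlated matrices are shown to be asymptotically independent. Mutual information involves all functions of the spectra at once, and we know of no earlier computation of it in this setting. The closest analog we know is \cite{GMS24}, where a Gaussian formula is obtained for correlated random trees.

Several ingredients are borrowed. Our orthogonal expansion is a version, with overlaps, of the bilinear expansion in multivariate Laguerre polynomials in \cite{BF97}. Identifying a likelihood ratio from its second moment and a list of Gaussian statistics follows the small subgraph conditioning method \cite{Jan95}. On mesoscopic scales that method loses a factor of two, and we use instead a comparison inequality for diffusions, Proposition \ref{prop:upper}. It starts from a matrix form of the Bakry--\'Emery computation (compare \cite{BGL14,ES24}) and uses every eigenvalue of the Hessian, while the mutual information bounds of \cite{LMW25} use only the smallest. The view of the log--gas Hessian as a discrete half--Laplacian is familiar from \cite{EY15}.

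\subsection{Main Result}
Let $\{Z_{ij}(t):i,j\ge1\}$ be real, complex or quaternionic, with $\beta=1,2,4$ respectively. Assume that all real components are independent centered Gaussian processes with covariance $c(s,t)/\beta$, where $c(t,t)=1$. They need not be Markov.

For $1\le a\le k$, let $B_a$ be an $m_a\times n_a$ submatrix of the array at time $t_a$. Suppose that $B_a$ and $B_b$ have $m_{ab}$ rows and $n_{ab}$ columns in common, and that as $L\to\infty$,
$$
\frac{m_a}{L}\to\mu_a>0,\qquad \frac{n_a}{L}\to\nu_a>0,\qquad c(t_a,t_b)^2\frac{m_{ab}n_{ab}}{\sqrt{m_an_am_bn_b}}\to\rho_{ab}.
$$
Let $\Lambda_a$ be the spectrum of $W_a=B_a^*B_a/L$. Write $P_L$ for the joint law of $(\Lambda_1,\dots,\Lambda_k)$ and $Q_L$ for the product of its marginals. The quantity of interest is the relative entropy
$$
I_L=\int\log\frac{dP_L}{dQ_L}\,dP_L .
$$
For $k=2$ this is the mutual information $I(\Lambda_1;\Lambda_2)$.

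In suitable coordinates (Lemma \ref{lem:clt}), the limiting field is a centered Gaussian family $(\xi_{a,r})_{a\le k,\,r\ge1}$ with $\E\xi_{a,r}\xi_{b,r'}=1_{r=r'}\rho_{ab}^r$. Write $P_\infty$ for its law, and $Q_\infty$ for the law under which all $\xi_{a,r}$ are independent standard Gaussians.

\begin{theorem}\label{thm:macro}
Fix the times $t_a$. Suppose either that $k=2$ and $\rho_{12}<1$, or that $k\ge2$ and the matrix $(c(t_a,t_b))_{a,b}$ is nonsingular. Then
$$
\lim_{L\to\infty}I_L=-\frac12\sum_{r=1}^\infty\log\det\big(\rho_{ab}^{\,r}\big)_{a,b=1}^k .
$$
Moreover, $dP_L/dQ_L$ exists for large $L$, and its law under $Q_L$ converges to that of $dP_\infty/dQ_\infty$ under $Q_\infty$.
\end{theorem}

For $k=2$ the limit is $-\frac12\sum_r\log(1-\rho_{12}^{2r})$, which is asymptotic to $\pi^2/(12(1-\rho_{12}^2))$ as $\rho_{12}\to1$. The second theorem describes how far this remains valid when the two matrices approach each other as $L$ grows. For $k=2$, put
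$$
c=c(t_1,t_2),\qquad \rho_L=c^2\frac{m_{12}n_{12}}{\sqrt{m_1n_1m_2n_2}},\qquad \delta=1-\rho_L^2 .
$$

\begin{theorem}\label{thm:meso}
Let $k=2$, allow the times to depend on $L$, and suppose that $0<\delta\to0$.
\begin{enumerate}
\item[(a)] If $L\delta\to\infty$, then $\limsup\delta I_L\le\pi^2/6$. If $L\delta\to0$, then $\delta I_L\to0$.
\item[(b)] If $\beta\in\{1,2\}$, $\mu_1\ne\nu_1$, and $\delta\ge L^{-1+\epsilon}$ for some $\epsilon>0$, then $\liminf\delta I_L\ge\pi^2/12$.
\item[(c)] In addition to the hypotheses of (b), suppose that $1-c^4\sim\delta$, as happens when one submatrix is observed at two times. Then
$$
I_L\sim\frac{\pi^2}{12\,\delta}.
$$
\end{enumerate}
\end{theorem}

\textbf{Remark}. By (a), the exponent $-1$ in (b) and (c) is optimal. We expect (c) to hold without the condition $1-c^4\sim\delta$, but in that generality we prove only the bounds in (a) and (b).

\textbf{Remark}. At unequal times, the covariance $\rho_{ab}^r$ differs from the formula displayed in the arXiv version of \cite{KZ23}, where the time correlation enters the main term as a prefactor. Two walks around a common cycle of length $2r$ share $2r$ entries, which gives the power $c^{2r}$. We therefore derive the covariance below.

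\section{Proof}
Throughout, $\alpha=2/\beta$ and $\phi(y)=-\frac12\log(1-e^{-y})$. The function $\phi$ is convex and decreasing, and $\int_0^\infty\phi=\pi^2/12$.

\subsection{Canonical correlations}
Let $p_\lambda$ denote the power sums and $J_\kappa$ the Jack symmetric functions, normalized as in \cite{Sta89}. The $J_\kappa$ are orthogonal for the scalar product $\langle p_\lambda,p_{\lambda'}\rangle=1_{\lambda=\lambda'}z_\lambda\alpha^{\ell(\lambda)}$. Put
$$
j_\kappa=\langle J_\kappa,J_\kappa\rangle,\qquad (m)_\kappa=\prod_{(i,j)\in\kappa}\big(m+\alpha(j-1)-(i-1)\big).
$$
Note that $(m)_\kappa=0$ if $\ell(\kappa)>m$. For a symmetric function $f$, let $f[B]$ be its value at the eigenvalues of $B^*B$. This is a polynomial in the real components of $B$. We use the classical orbital integral for $m\times n$ matrices (see \cite{Jam64} and \cite[Section 4]{Ros07}),
\begin{equation}\label{eq:orbit}
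\iint e^{\beta\,\Re\Tr(B^*UB'V)}\,dU\,dV=\sum_{\ell(\kappa)\le\min(m,n)}\frac{J_\kappa[B]\,J_\kappa[B']}{j_\kappa\,(m)_\kappa(n)_\kappa},
\end{equation}
where $U,V$ are Haar distributed unitary matrices over the relevant field.

Let $\wick{f}$ denote the Wick ordering of a polynomial in the Gaussian entries. The scalar product $\E[\wick{f}\,\wick{g}]$ has reproducing kernel $e^{\beta\Re\Tr B^*B'}$. Hence \eqref{eq:orbit} is, degree by degree, the reproducing kernel of the polynomials invariant under $B\mapsto UBV$. The $J_\kappa[B]$ appearing there are linearly independent, and Wick ordering commutes with the group action. It follows that
$$
e_\kappa=\frac{\wick{J_\kappa[B]}}{\sqrt{j_\kappa(m)_\kappa(n)_\kappa}},\qquad \ell(\kappa)\le\min(m,n),
$$
is an orthonormal basis for the square--integrable functions of the spectrum, with $e_\kappa$ in the Wiener chaos of order $2|\kappa|$.

Now take $k=2$. In the covariance of Wick polynomials of $B_1$ and $B_2$, only monomials in the common entries contribute, and each pairing gives a factor $c$. Setting the other entries to zero turns $J_\kappa[B_a]$ into $J_\kappa$ of the common block. Thus
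\begin{equation}\label{eq:cov}
\E\big[\wick{J_\kappa[B_1]}\ \wick{J_\lambda[B_2]}\big]=1_{\kappa=\lambda}\,c^{2|\kappa|}j_\kappa\,(m_{12})_\kappa(n_{12})_\kappa .
\end{equation}
So the bases $e_\kappa,e'_\kappa$ of the two spectra satisfy $\E e_\kappa e'_\lambda=1_{\kappa=\lambda}\rho_\kappa$, where
$$
\rho_\kappa=c^{2|\kappa|}\frac{(m_{12})_\kappa(n_{12})_\kappa}{\sqrt{(m_1)_\kappa(n_1)_\kappa(m_2)_\kappa(n_2)_\kappa}}
$$
if $\ell(\kappa)\le\min(m_{12},n_{12})$, and $\rho_\kappa=0$ otherwise.

\begin{lemma}\label{lem:L2}
Let $M=\min(m_1,n_1,m_2,n_2)$ and $A=\delta M/\alpha$. If $A\ge2$, then $P_L$ has density $q_L=\sum_\kappa\rho_\kappa\, e_\kappa\otimes e'_\kappa$ with respect to $Q_L$, and
$$
\|q_L\|_2^2\le\prod_{r\ge1}\frac1{1-\rho_{(r)}^2},\qquad \rho_{(r)}^2\le\Big(1+\frac{\delta r}{A}\Big)^{-A}\le\Big(1+\frac{\delta r}2\Big)^{-2}.
$$
\end{lemma}

\begin{proof}
The box $(i,j)$ contributes to $\rho_\kappa^2$ the factor
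\begin{equation}\label{eq:box}
c^4\prod_{a=1}^2\Big(1-\frac{m_a-m_{12}}{m_a+x}\Big)\Big(1-\frac{n_a-n_{12}}{n_a+x}\Big),\qquad x=\alpha(j-1)-(i-1).
\end{equation}
This is nondecreasing in $x$, so $\rho_\kappa\le\prod_i\rho_{(\kappa_i)}$. Summing over partitions gives $\sum\rho_\kappa^2\le\prod_r(1-\rho_{(r)}^2)^{-1}$.

Let $y_0,\dots,y_4$ be the numbers $1-c^4$, $1-m_{12}/m_a$ and $1-n_{12}/n_a$. Then $\delta=1-\prod(1-y_l)\le\sum y_l$. For $x\ge0$, the factor \eqref{eq:box} is therefore at most $\exp(-\delta M/(M+x))$. Since $\sum_{j=0}^{r-1}(M+\alpha j)^{-1}\ge\alpha^{-1}\log(1+\alpha r/M)$, the bound on $\rho_{(r)}$ follows.

In particular, the series for $q_L$ converges in $L^2(Q_L)$. The measures $q_LQ_L$ and $P_L$ agree on products of $L^2$ functions, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meso}(a)]
By Jensen's inequality, $I_L\le\log\|q_L\|_2^2$. If $L\delta\to\infty$, then $A\to\infty$ and
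$$
\delta I_L\le-\int_0^\infty\log\big(1-(1+y/A)^{-A}\big)\,dy\longrightarrow\frac{\pi^2}6 .
$$
If $L\delta\to0$, the two submatrices eventually coincide, because each $y_l\le\delta$. Then $\rho_\kappa=\rho_L^{|\kappa|}$ for $\ell(\kappa)\le M$. The density again exists, with $\|q_L\|_2^2=\prod_{r\le M}(1-\rho_L^{2r})^{-1}$, and so $\delta I_L\le2\int_0^{M\delta}\phi\to0$.
\end{proof}

\subsection{The macroscopic limit}
Define the spectral statistics
$$
\xi^L_{a,r}=\frac{\wick{p_r[B_a]}}{\sqrt{\alpha r(m_an_a)^r}}.
$$

\begin{lemma}\label{lem:clt}
The family $\xi^L$ converges in law to $P_\infty$ under $P_L$, and to $Q_\infty$ under $Q_L$. Up to $o(1)$ in $L^2$, the centered trace $\Tr W_a^r-\E\Tr W_a^r$ is a linear combination of $\xi^L_{a,1},\dots,\xi^L_{a,r}$ with bounded coefficients, the last of which is bounded away from zero.
\end{lemma}

\begin{proof}
Expand $p_r$ in Jack functions. Since $\langle p_r,p_r\rangle=\alpha r$ and $(m)_\kappa=m^{r}+O(L^{r-1})$ for $|\kappa|=r$, the covariances converge by \eqref{eq:cov}.

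By Wick's formula, a joint cumulant of $\wick{p_{r_1}},\dots,\wick{p_{r_d}}$ is a finite sum over connected gluings of $d$ polygons with $2r_1,\dots,2r_d$ sides. The free matrix indices correspond to the vertices of the resulting closed surface. By Euler's formula there are at most $\sum r_i+2-d$ of them. The normalized cumulant is thus $O(L^{2-d})$, which proves convergence under $P_L$. Convergence under $Q_L$ follows by taking products of marginals.

The centered trace lies in the span of the $L^{-|\lambda|}\wick{p_\lambda[B_a]}$ with $1\le|\lambda|\le r$. By \eqref{eq:cov}, their Gram matrix tends to a nonsingular diagonal matrix. By the same count of vertices, their scalar products with the centered trace are $O(L^{1-\ell(\lambda)})$. Finally, the top chaos component of the trace is $L^{-r}\wick{p_r[B_a]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:macro}]
Under either hypothesis $\rho_{ab}<1$ for $a\ne b$, and each matrix $(\rho_{ab}^r)$ is positive definite. (In the second case, use the Schur product theorem.) The series in the theorem therefore converges, and it equals the relative entropy of $P_\infty$ with respect to $Q_\infty$. In particular $q_\infty=dP_\infty/dQ_\infty$ exists.

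Call a bounded Lipschitz function of finitely many coordinates \emph{simple}. We will prove the following for $q_L=dP_L/dQ_L$:
\begin{enumerate}
\item[(i)] for each $\eta>0$ there is a simple $\psi$ with $\limsup\|q_L-\psi(\xi^L)\|_{L^1(Q_L)}\le\eta$;
\item[(ii)] $q_L\log q_L$ is uniformly integrable under $Q_L$.
\end{enumerate}
These suffice. Testing (i) against simple functions and using Lemma \ref{lem:clt} gives $\|q_\infty-\psi\|_{L^1(Q_\infty)}\le\eta$. Since $\psi(\xi^L)$ converges in law and $\eta$ is arbitrary, $q_L$ converges in law to $q_\infty$. Then (ii) gives convergence of $I_L$.

Suppose $k=2$. Lemma \ref{lem:L2} and dominated convergence give
$$
\limsup\|q_L\|_2^2\le\prod_{r\ge1}(1-\rho_{12}^{2r})^{-1}=\|q_\infty\|_2^2 ,
$$
where the equality is Mehler's formula. This implies (ii). For simple $\psi$, Lemma \ref{lem:clt} now gives
$$
\limsup\|q_L-\psi(\xi^L)\|_2^2=\limsup\Big(\|q_L\|_2^2-2\E_{P_L}\psi+\E_{Q_L}\psi^2\Big)\le\|q_\infty-\psi\|_2^2 .
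$$
Simple functions are dense in $L^2(Q_\infty)$, so (i) holds.

Now suppose that $(c(t_a,t_b))$ is nonsingular. For $b<1$ close enough to $1$, we can write $B_a=bB'_a+\sqrt{1-b^2}\,B''_a$. Here $(B'_a)$ is a family of the same kind, and the $B''_a$ are standard Gaussian matrices independent of it and of each other. Given $(B_a')$, the $\Lambda_a$ are independent, and the law of $\Lambda_a$ depends only on the spectrum $\Lambda'_a$ of $B_a'^*B_a'/L$. So
$$
q_L(y_1,\dots,y_k)=\E\prod_a q^{(a)}(\Lambda'_a,y_a),
$$
where $q^{(a)}$ is the density for the pair $(\Lambda'_a,\Lambda_a)$, to which the case $k=2$ applies.

Each $q^{(a)}(\Lambda_a',\cdot)$ integrates to one. Replacing the $q^{(a)}$ successively by simple functions $\psi_a$ therefore changes $q_L$ in $L^1$ by at most
$$
\sum_a\|q^{(a)}-\psi_a\|_1\prod_{a'<a}\|\psi_{a'}\|_\infty .
$$
Choosing $\psi_1,\psi_2,\dots$ in this order makes the limsup less than $\eta$. By Lemma \ref{lem:clt}, the function $z\mapsto\E\prod_a\psi_a(\xi^L(\Lambda'_a),z_a)$ converges boundedly and locally uniformly to a simple function. This proves (i). For (ii), convexity of $y\log^2(e+y)$ gives
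$$
\E_{Q_L}\big[q_L\log^2(e+q_L)\big]\le\E\log^2\Big(e+\prod_aq^{(a)}(\Lambda'_a,\Lambda_a)\Big)\le C\sum_a\|q^{(a)}\|_2^2=O(1).\qedhere
$$
\end{proof}

\subsection{The mesoscopic lower bound}
Assume the hypotheses of Theorem \ref{thm:meso}(b). Write $m=m_1$ and $n=n_1$, and transpose if necessary so that $m>n$. The matrix $Y=\sqrt\beta B_1$ has standard Gaussian real components. Let $x_1<\dots<x_n$ be its singular values. For $0\le\theta\le\pi$, put
\begin{equation}\label{eq:angle}
\sigma(\theta)=\sqrt{\beta\big(m+n-2\sqrt{mn}\cos\theta\big)},\qquad \omega(\theta)=\frac2{\pi\beta}\,\sigma'(\theta)^2 .
\end{equation}
Then $\sigma\asymp\sqrt L$ and $\sigma'\asymp\sqrt L\sin\theta$. A change of variables shows that the image $N$ of $\omega(\theta)d\theta$ under $\sigma$ is the Marchenko--Pastur law for the $x_i$, with total mass $n$.

Fix $\eta=\epsilon/20$. We use eigenvalue rigidity \cite[Theorem 2.10]{BEKYY14} in the following form. Outside an event whose probability is smaller than any power of $1/L$,
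\begin{equation}\label{eq:rigid}
\sup_{\text{intervals }S}\big|\#\{i:x_i\in S\}-N(S)\big|\le L^\eta,\qquad \sigma(0)-L^{\eta-1/6}\le x_1<x_n\le\sigma(\pi)+L^{\eta-1/6}.
\end{equation}

Let $\mathsf P_t$ be the Ornstein--Uhlenbeck semigroup in the variable $Y$, with generator $\mathcal L=\Delta-Y\cdot\nabla$. For a function $f$ of the spectrum write $\hat f(\kappa)=\E fe_\kappa$. Since $\mathcal Le_\kappa=-2|\kappa|e_\kappa$, we have $\E|\nabla f|^2=\sum2|\kappa|\hat f(\kappa)^2$.

\begin{proposition}\label{prop:lower}
If $\sum\rho_\kappa^2<\infty$, then
$$
I_L\ge\sum_{i=1}^n\sum_{\kappa\ne\emptyset}2|\kappa|\,\hat x_i(\kappa)^2\cdot\frac12\log\frac1{1-\rho_\kappa^2}.
$$
\end{proposition}

\begin{proof}
Let $q_t$ be obtained by applying $\mathsf P_t$ to the first variable of $q_L$. It is a density with the same marginals and with coefficients $\rho_\kappa(t)=e^{-2|\kappa|t}\rho_\kappa$. Write $\E_t$ for expectation under it. De Bruijn's identity \cite{BGL14}, applied for each value of the second variable, gives
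$$
I_L=\int_0^\infty\E_t|\nabla\log q_t|^2\,dt .
$$
The gradients $\nabla x_i$ are almost surely orthonormal. So the integrand is at least $\sum_i\E_tS_i^2$, where $S_i=\nabla x_i\cdot\nabla\log q_t$.

Let $f=\sum a_\kappa e'_\kappa$ be a finite sum, and let $\bar f=\E_t[f\mid Y]=\sum a_\kappa\rho_\kappa(t)e_\kappa$. Differentiating in $Y$ gives $\E_t[f\,\nabla\log q_t\mid Y]=\nabla\bar f$ and $\E_t[\nabla\log q_t\mid Y]=0$. This is justified because $\nabla\mathsf P_t$ is bounded on $L^2$. Hence
$$
\E_t\big[S_i(f-\bar f)\big]=\sum2|\kappa|\hat x_i(\kappa)a_\kappa\rho_\kappa(t),\qquad \E_t(f-\bar f)^2=\sum a_\kappa^2\big(1-\rho_\kappa(t)^2\big).
$$
Applying the Cauchy--Schwarz inequality and optimizing over the $a_\kappa$,
$$
\E_tS_i^2\ge\sum_{\kappa\ne\emptyset}(2|\kappa|)^2\hat x_i(\kappa)^2\frac{\rho_\kappa(t)^2}{1-\rho_\kappa(t)^2}.
$$
Integrating in $t$ finishes the proof.
\end{proof}

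\begin{proof}[Proof of Theorem \ref{thm:meso}(b)]
Let $G\ge0$ be convex, nonincreasing and Lipschitz on $[0,\infty)$, and supported in some $[0,R]$. Suppose that $G(y)\le\phi(by)$ for some $b>1$. The integral of such a function can be arbitrarily close to $\pi^2/12$.

For $|\kappa|\le R/\delta=o(L)$, each factor \eqref{eq:box} equals $e^{-(1+o(1))\delta}$. Proposition \ref{prop:lower} therefore gives, for large $L$,
\begin{equation}\label{eq:EG}
I_L\ge\sum_{i}\mathcal E(x_i),\qquad\text{where}\quad \mathcal E(f)=\sum_\kappa2|\kappa|\hat f(\kappa)^2\,G(\delta|\kappa|).
\end{equation}
The right side is the trace of the nonnegative quadratic form $v\mapsto\mathcal E(v\cdot x)$ on $\mathbb R^n$. We bound it using test vectors.

Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,\pi)$, and put $\bar\chi=\frac1\pi\int\chi^2$. For integers $\delta^{-1/2}\le r\le R/\delta$, let
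$$
g_r(\theta)=\sqrt{\frac2{\pi\omega(\theta)}}\,\chi(\theta)\sin r\theta,\qquad v_r=\big(g_r(\theta_i)\big)_{i=1}^n,\qquad T_r=\sum_if_r(x_i).
$$
Here $\int_0^{\theta_i}\omega=i$, and $f_r'=g_r\circ\sigma^{-1}$, extended by zero. All estimates below are uniform in $r$. The first three derivatives of $f_r$ are $O(L^{-1/2})$, $O(r/L)$ and $O(r^2/L^{3/2})$. In particular, the event where \eqref{eq:rigid} fails is negligible in the expectations that follow.

First, for $g=\sum a_rg_r$ we have
$$
\Big|\sum_ig(\theta_i)^2-\int g^2\omega\Big|\le\int|(g^2)'|\le\frac{C}{L\delta}\sum a_r^2,\qquad \int g^2\omega\le\sum a_r^2 .
$$
Thus $\sum_rv_rv_r^{T}$ has norm at most $1+o(1)$, and $|v_r|^2\to\bar\chi$.

Second, \eqref{eq:rigid} gives $|x_i-\sigma(\theta_i)|\le CL^{\eta-1/2}$ in the bulk. Therefore
\begin{equation}\label{eq:close}
\E|\nabla(T_r-v_r\cdot x)|^2=\E\sum_i\big(f_r'(x_i)-g_r(\theta_i)\big)^2=O(r^2L^{2\eta-2})=o(1).
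\end{equation}

Third, we claim that
\begin{equation}\label{eq:second}
\E(\mathcal LT_r)^2=(2\bar\chi+o(1))\,r .
\end{equation}
The left side equals $\E\|\nabla^2T_r\|_{HS}^2+\E|\nabla T_r|^2$. The Hessian of $T_r$ on matrix space has the eigenvalues $f_r''(x_i)$, the eigenvalues $f_r'(x_i)/x_i$ with multiplicity $\beta(m-n+1)-1$, and for $i<j$ the eigenvalues $(f_r'(x_i)\pm f_r'(x_j))/(x_i\pm x_j)$ with multiplicity $\beta$. Hence
$$
\E(\mathcal LT_r)^2=\frac\beta2\,\E\sum_{i,j}D(x_i,x_j)^2+O(1+r^2/L),\qquad D(x,y)=\frac{f_r'(x)-f_r'(y)}{x-y}.
$$
With $l=\sqrt L/r$, the derivative bounds give $|D|+l|\partial_yD|\le C(r/L)(1+|x-y|/l)^{-1}$. So $D(x,\cdot)^2$ has total variation $O(r^2/L^2)$. By \eqref{eq:rigid}, replacing the two sums in turn by integrals against $N$ costs $O(L^{\eta-1}r^2)=o(r)$. What remains is
$$
\frac\beta2\iint\omega(\theta)\omega(\theta')\Big(\frac{g_r(\theta)-g_r(\theta')}{\sigma(\theta)-\sigma(\theta')}\Big)^2d\theta\,d\theta' .
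$$
Substitute $\theta'=\theta+y/r$ and divide by $r$. The integrand is then $O((1+y^2)^{-1})$. By \eqref{eq:angle}, for fixed $\theta$ and $y$ it equals
$$
\frac2{\pi^2}\,\chi(\theta)^2\,\frac{(\sin r\theta-\sin(r\theta+y))^2}{y^2}+o(1).
$$
By the Riemann--Lebesgue lemma, the numerator averages over $\theta$ to $1-\cos y$. Since $\int_{\mathbb R}(1-\cos y)y^{-2}dy=\pi$, this proves \eqref{eq:second}.

By \eqref{eq:close} and \eqref{eq:second}, the weights $2|\kappa|\hat T_r(\kappa)^2$ have total mass $\bar\chi+o(1)$, and the weighted mean of $|\kappa|$ is $(1+o(1))r$. Jensen's inequality gives $\mathcal E(T_r)\ge\bar\chi G(\delta r)-o(1)$. Since $G$ is bounded, \eqref{eq:close} gives the same bound for $\mathcal E(v_r\cdot x)$. Returning to \eqref{eq:EG},
$$
\delta I_L\ge(1-o(1))\,\delta\sum_r\mathcal E(v_r\cdot x)\ge\bar\chi\int_0^\infty G-o(1).
$$
Now let $\bar\chi\to1$ and $\int G\to\pi^2/12$.
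\end{proof}

\subsection{A comparison inequality}
The next statement compares a diffusion with a product of Ornstein--Uhlenbeck processes of rates $\gamma_r$, for which the mutual information is exactly $\sum\phi(2\gamma_rt)$.

\begin{proposition}\label{prop:upper}
Let $V$ be smooth on $\mathbb R^n$, with bounded derivatives of all orders at least two. Suppose that the eigenvalues $h_1\le\dots\le h_n$ of $H=\nabla^2V$ are everywhere at least $1$. Let $X$ be the stationary solution of $dX=-\nabla V(X)dt+\sqrt2\,dw$, where $w$ is a Brownian motion. Given constants $1\le\gamma_1\le\dots\le\gamma_n$, let $\varepsilon$ be the probability that $h_r(X_0)<\gamma_r$ for some $r$. Then for $0<t<T$,
$$
I(X_0;X_t)\le\sum_{r=1}^n\phi(2\gamma_rt)+\varepsilon nT^2(\gamma_n+t^{-1})^2+n\phi(2T).
$$
\end{proposition}

\begin{proof}
In this proof $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $\mathsf P_s=e^{s\mathcal L}$, and $\E$ is integration against the stationary law. Let $U$ be a random label with finitely many values, generated from $X_0$ with probabilities $u_j(0,X_0)$. Assume that these functions are smooth, bounded away from zero, and have bounded derivatives. Mutual information is a supremum over finite partitions and is lower semicontinuous, so it suffices to bound $I(U;X_t)$.

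By reversibility, the conditional probabilities of $U$ given $X_s$ are $u_j(s,\cdot)=\mathsf P_su_j(0,\cdot)$. Therefore
$$
I(U;X_t)=\int_t^\infty\E\Tr F_s\,ds,\qquad F_s=\sum_j\frac{\nabla u_j\nabla u_j^{T}}{u_j}.
$$
The matrix $F_s$ and its spatial derivatives are bounded, locally uniformly in $s$. From $(\partial_s-\mathcal L)\nabla u_j=-H\nabla u_j$ one computes
$$
(\partial_s-\mathcal L)F=-HF-FH-2\sum_ju_j(\nabla^2\log u_j)^2 .
$$
Since $\sum u_j=1$, we have $\sum u_j\nabla^2\log u_j=-F$. Expanding $\sum u_j(\nabla^2\log u_j+F)^2\succeq0$ then gives
\begin{equation}\label{eq:riccati}
\partial_sF\preceq\mathcal LF-HF-FH-2F^2 .
\end{equation}

The matrices $F$ and $H$ need not commute, so we pass to ordered eigenvalues. Let $f_1\ge\dots\ge f_n\ge0$ be those of $F_s$. For weights $a_1\ge\dots\ge a_n\ge0$, let $\Sigma(F)=\sum a_rf_r$. This defines a convex, monotone and Lipschitz function of a symmetric matrix. By \eqref{eq:riccati}, as $\zeta\downarrow0$,
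$$
F_{s+\zeta}\preceq\mathsf P_\zeta\big[(1-\zeta H)(F_s-2\zeta F_s^2)(1-\zeta H)\big]+o(\zeta),
$$
with the error measured in $L^1$. By Horn's inequality for singular values of products, the eigenvalues of the bracket are weakly majorized by $(1-\zeta h_r)^2(f_r-2\zeta f_r^2)$. Jensen's inequality and stationarity give
\begin{equation}\label{eq:kyfan}
\E\Sigma(F_{s+\zeta})\le\E\Sigma(F_s)-2\zeta\,\E\sum_ra_rf_r(f_r+h_r)+o(\zeta).
\end{equation}

Fix $\tau>0$, and for $0\le s\le\tau$ take $a_r(s)=\sinh^2(\gamma_rs)/\sinh^2(\gamma_r\tau)$. These weights are nonincreasing in $r$. The Lipschitz function $s\mapsto\E\sum a_r(s)f_r$ vanishes at $0$ and equals $\E\Tr F_\tau$ at $\tau$. By \eqref{eq:kyfan}, and then by maximizing over $f_r\ge0$, its derivative is at most
$$
\E\sum_r\big(a_r'f_r-2a_rf_r(f_r+h_r)\big)\le\sum_r\E\,\frac{(\gamma_r\cosh\gamma_rs-h_r\sinh\gamma_rs)_+^2}{2\sinh^2\gamma_r\tau}.
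$$
When $h_r\ge\gamma_r$, the numerator is at most $\gamma_r^2e^{-2\gamma_rs}$. In all cases the fraction is at most $\frac12(\gamma_r+\tau^{-1})^2$. Integrating in $s$,
$$
\E\Tr F_\tau\le\sum_r\frac{\gamma_r}{e^{2\gamma_r\tau}-1}+\frac{\varepsilon n\tau}2(\gamma_n+\tau^{-1})^2 .
$$
Integrate this over $t\le\tau\le T$. For $\tau>T$, use the same bound with every $\gamma_r$ replaced by $1$, in which case $\varepsilon=0$.
\end{proof}

\subsection{The mesoscopic upper bound}
Keep the notation of \eqref{eq:angle} and \eqref{eq:rigid}. When $Y$ performs a stationary Ornstein--Uhlenbeck process, its singular values solve the equation in Proposition \ref{prop:upper} with
\begin{equation}\label{eq:V}
V(x)=\frac12\sum_ix_i^2-\big(\beta(m-n+1)-1\big)\sum_i\log x_i-\beta\sum_{i<j}\big(\log(x_j-x_i)+\log(x_j+x_i)\big),
\end{equation}
and they never leave the chamber $0<x_1<\dots<x_n$ \cite{Bru91,KO01}. Every term of $V$ is convex, so its Hessian satisfies
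\begin{equation}\label{eq:H}
v^THv\ge|v|^2+\beta\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}.
\end{equation}

\begin{lemma}\label{lem:weyl}
For each $b\in(0,1)$ there is an $r_0$ such that, for large $L$, \eqref{eq:rigid} implies $h_r\ge2br$ for all $r_0\le r\le L^{1-\epsilon/2}$.
\end{lemma}

\begin{proof}
Let $K,L\to\infty$ with $K=O(L^{1-\epsilon/2})$. Cut $[0,\pi]$ into $K$ equal intervals, and call their images under $\sigma$ cells. Extend the two outer cells by $L^{\eta-1/6}$. Put $\hat a=\min(a,K+1-a)$. Cell $a$ has $N$--mass of order $L\hat a^2/K^3$. Call it heavy if $L\hat a^2/K^3\ge L^{3\eta}$, and light otherwise.

There are at most $2(K^3L^{3\eta-1})^{1/2}$ light cells, and each contains $O(L^{3\eta})$ of the $x_i$. Together they contain $O(K(KL^{9\eta-1})^{1/2})=o(K)$ points. In a heavy cell, the number $N_a$ of points is $1+o(1)$ times its mass, and its length is of order $\sqrt L\,\hat a/K^2$. This includes an outer cell if it is heavy, since then $\sqrt L/K^2\ge L^{2\eta-1/6}$.

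Fix an integer $d\ge1$. In \eqref{eq:H}, keep only the pairs lying in heavy cells $a<a'\le a+d$. Replace $|x_i-x_j|$ by the diameter $D_{aa'}$ of the union of the two cells. Write $v$ on cell $a$ as the constant $z_a/\sqrt{N_a}$ plus a vector $v^{(a)}$ of mean zero. This is an orthogonal decomposition, and it gives
\begin{equation}\label{eq:coarse}
v^THv\ge\sum_{a,a'}\frac{\beta}{D_{aa'}^2}\big(\sqrt{N_{a'}}\,z_a-\sqrt{N_a}\,z_{a'}\big)^2+\sum_{a,a'}\frac\beta{D_{aa'}^2}\big(N_{a'}|v^{(a)}|^2+N_a|v^{(a')}|^2\big).
\end{equation}
Every heavy cell $a$ has an adjacent heavy cell $a'$, and for it $N_{a'}/D_{aa'}^2\asymp K$. So the second sum is at least $c_0K\sum_{a\text{ heavy}}|v^{(a)}|^2$, with $c_0>0$ independent of $d$.

For the first sum, consider the cells with $\hat a\ge\sqrt K$ such that all cells within distance $d$ are heavy. They form an interval of $K-o(K)$ cells. For such $a$ and $1\le|a'-a|\le d$, \eqref{eq:angle} gives
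$$
N_{a'}\sim N_a,\qquad \frac{\beta N_a}{D_{aa'}^2}\sim\frac{2K}{\pi^2(|a'-a|+1)^2}.
$$
Divide the corresponding principal submatrix of the first sum by $K$. Up to $o(1)$ in norm, the result is the Toeplitz matrix with symbol
$$
\tau_d(\vartheta)=\frac4{\pi^2}\sum_{j=1}^d\frac{1-\cos j\vartheta}{(j+1)^2},\qquad|\vartheta|\le\pi .
$$
This differs from a circulant matrix by a matrix of bounded rank. By interlacing and the min--max principle, for $y<c_0$ the number of eigenvalues of $H$ below $yK$ is therefore at most
$$
K\Big(\frac1{2\pi}\operatorname{Leb}\{\tau_d\le y\}+o(1)\Big).
$$

As $d\to\infty$, $\tau_d$ increases to a continuous function that vanishes only at $0$ and is asymptotic to $2|\vartheta|/\pi$ there. So we can choose $y$ small, and then $d$ large, to make $\frac1{2\pi}\operatorname{Leb}\{\tau_d\le y\}<y/(2b)$. Take $K=\lceil2br/y\rceil$. For large $r$ and $L$, fewer than $r$ eigenvalues lie below $2br$.
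\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meso}(c)]
Given the common block at times $t_1$ and $t_2$, the spectra $\Lambda_1,\Lambda_2$ are independent. By unitary invariance, the conditional law of $\Lambda_a$ depends only on the singular values of that block at time $t_a$. By the data processing inequality, it is enough to prove the upper bound when both submatrices equal the common block. Then $I_L=I(X_0;X_t)$ for the diffusion with potential \eqref{eq:V}, where $e^{-t}=|c|$. In particular $4t\sim\delta$.

Although $V$ is singular, Proposition \ref{prop:upper} applies to it. To see this, fix a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. In \eqref{eq:V}, replace $-\log y$ by the function that agrees with it for $y\ge1/j$ and has second derivative $\psi(jy)/y^2$. The resulting potentials $V_j$ satisfy the hypotheses of the proposition. They increase to $V$ (taken to be $+\infty$ outside the chamber), and they eventually agree with $V$ on each compact subset of the chamber. Hence, for fixed $L$, the laws of $(X_0,X_t)$ converge in total variation as $j\to\infty$, and the probabilities $\varepsilon$ converge. The bound passes to the limit by lower semicontinuity.

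Take $b$ and $r_0\ge1/b$ as in Lemma \ref{lem:weyl}, and put $r_1=\lfloor L^{1-\epsilon/2}\rfloor$. Let $\gamma_r=1$ for $r<r_0$ and $\gamma_r=2b\min(r,r_1)$ for $r\ge r_0$. Then $\varepsilon$ is smaller than any power of $1/L$. With $T=L$ we obtain
$$
I_L\le r_0\,\phi(2t)+\sum_{r\ge1}\phi(4brt)+n\,\phi(4br_1t)+o(1)\le\frac{\pi^2}{48\,bt}+O\big(\log(1/t)\big),
$$
because $r_1t$ grows at least like a power of $L$. Letting $b\to1$ gives $\limsup\delta I_L\le\pi^2/12$. Together with part (b), this completes the proof.
\end{proof}

\section{Examples}
Take two submatrices of equal size at the same time, with the same columns and half of their rows in common. Then $\rho_{12}=1/2$, and
$$
I_L\to-\frac12\sum_{r\ge1}\log(1-4^{-r})\approx0.187
$$
for every aspect ratio and each $\beta\in\{1,2,4\}$. The term $r=1$, which comes from the two traces, contributes about $0.144$. In the first example of \cite{KZ23}, where $(\mu_1,\nu_1,\mu_2,\nu_2)=(4,2,1,1)$, the second submatrix lies inside the first, and $c=1/2$, one finds $\rho_{12}^2=1/128$ and $I_L\to0.00395\ldots$.

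Next, observe one real or complex matrix with $\mu_1\ne\nu_1$ at times $0$ and $t$, with $c(0,t)=e^{-t}$. Theorem \ref{thm:meso}(c) gives
$$
I_L\sim\frac{\pi^2}{48\,t}\qquad\text{for }L^{-1+\epsilon}\le t\to0 .
$$
So although each spectrum has of order $L$ coordinates, the information it retains is, to leading order, independent of $L$.

Finally, the moment assumptions of \cite{KZ23} alone do not imply Theorem \ref{thm:macro}. Take real entries, and call each one frozen with probability $(\pi-3)/(\pi-1)$, independently. A frozen entry has $Z^2=1$ at both times. Any other entry has $Z^2=\pi$ with probability $1/\pi$ and $Z=0$ otherwise, independently at the two times. All signs are independent and symmetric. Then
$$
\E Z^2=1,\qquad \E Z^4=3,\qquad \E Z(t_1)Z(t_2)=0,\qquad \E Z(t_1)^2Z(t_2)^2=1,
$$
exactly as for independent Gaussians, so the field predicts zero information. But $\pi$ is irrational, so $\Tr B^*B$ determines the number of frozen entries of $B$. If one submatrix is observed at both times, then $I_L$ is at least the entropy of this binomial random variable, which tends to infinity.

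\end{document}
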